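# The Cost of Categorical Covariates in Modal Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahl (2009) finds the maximum *a posteriori* (MAP) clustering of $n$ univariate responses with $n(n+1)/2$ evaluations, for a class of models in which the prior cohesion of a cluster depends only on its size. This paper determines the cost of letting the cohesion depend on categorical covariates. Fix covariates whose levels form $L$ profiles. For one-parameter exponential families, the MAP clustering can be found with $O(n^{2L})$ evaluations. For the usual Dirichlet-multinomial cohesion and responses recorded to $O(\log n)$ digits, the exponent falls to $L+O(\sqrt L)$. The main result is a matching lower bound for the normal-normal model with a diffuse prior on the cluster means. Under the strong exponential time hypothesis, the worst-case exponent is at least $(1-o(1))L$ as $L\to\infty$, and at least $L-2$ for a single covariate. With $p$ binary covariates, the optimal exponent in this setting is therefore $(1+o(1))2^p$.

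**Keywords:** covariate-dependent clustering, dynamic programming, fine-grained complexity, maximum a posteriori clustering, product partition models

## 1 Introduction

This paper asks how far the mode-finding algorithm of Dahl (2009) extends when items are not exchangeable. That algorithm rests on a rearrangement property of the likelihood and on a cohesion that depends only on cluster size. In his analysis of labor force participation, Dahl remarks that a better prior might favor clustering demographic groups with similar profiles. The product partition model with covariates (PPMx) of Müller et al. (2011) is now a standard way to do this. It leaves the response univariate and the likelihood unchanged, and gives up only the condition on the cohesion.

With $L$ covariate profiles, an exact search remains polynomial if it keeps one position in the sorted responses of each profile. There are about $n^L$ combinations of positions, and one might hope that most can be avoided. The PPMx cohesion for $p$ binary covariates, for example, depends on only $p+1$ counts, although $L=2^p$. We show that in the worst case they cannot be avoided. For the normal-normal model with a diffuse prior, the strong exponential time hypothesis forces an exponent of at least $(1-o(1))L$. Our algorithm attains this for responses with $O(\log n)$ digits. Asymptotically, each further binary covariate squares the running time.

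Contiguity of optimal univariate clusters goes back to Fisher (1958). Nielsen and Nock (2014) and Grønlund et al. (2017) give more recent algorithms for univariate data without covariates. Rajkowski (2019) and Rajkowski and Noble (2019) show that MAP clusters in conjugate mixtures are separated by linear functions of the sufficient statistic. Our upper bounds use the same convexity, in a form close to the monotone assemblies of Hwang and Rothblum (1994). As for hardness, Daumé (2007) notes that MAP clustering is NP-hard in general, Mahajan et al. (2012) prove NP-hardness of planar $k$-means, and Cohen-Addad et al. (2018) give lower bounds in terms of the number of centers in dimensions two and higher. We know of no earlier lower bound in terms of the number of profiles.

Several ingredients of the lower bound are borrowed. Chains of points with tied optimal clusterings appear in Mahajan et al. (2012). Coupling separate sequences through a shared fixed cost is the source of hardness in joint replenishment (Arkin et al. 1989). Storing blocks of Boolean variables on parallel tracks follows Pătraşcu and Williams (2010) and Lokshtanov et al. (2018). The new ingredient is a chain that has $n^{1-\varepsilon}$ exactly tied states under the actual PPMx weights and can be coupled to other chains. Its nearly linear number of states is what makes the exponent sharp.

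Section 2 describes the models and Section 3 gives the algorithms. Section 4 proves the lower bound from three lemmas, whose proofs are in the appendices. Section 5 treats specific designs and Section 6 concludes.

## 2 Product Partition Models with Covariates

### 2.1 Categorical Covariates

In a product partition model (Hartigan 1990), a partition $\boldsymbol\pi$ of $\{1,\dots,n\}$ has posterior probability

$$p(\boldsymbol\pi\mid\boldsymbol y)\propto\prod_{S\in\boldsymbol\pi}f(\boldsymbol y_S)\,h(S),$$

where $f$ is the component likelihood and $h$ is the cohesion.

Suppose that each item has $p$ categorical covariates, with $L_1\ge\dots\ge L_p\ge2$ levels. Its *profile* is its vector of levels, so there are $L=L_1\cdots L_p$ profiles. The *design* $(L_1,\dots,L_p)$ is fixed as $n$ grows. Let $n_x(S)$ count the items of $S$ with profile $x$, and let $n_{jl}(S)$ count those at level $l$ of covariate $j$. The PPMx cohesion with Dirichlet-multinomial similarity is

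$$h(S)=\eta_0\,\Gamma(|S|)\prod_{j=1}^p\left[\frac{\Gamma(L_ja)}{\Gamma(L_ja+|S|)}\prod_{l=1}^{L_j}\frac{\Gamma(a+n_{jl}(S))}{\Gamma(a)}\right],\tag{1}$$

where $\eta_0,a>0$ are fixed rational numbers.

### 2.2 Normal-Normal Model

Write $s_S$ and $\bar y_S$ for the sum and mean of the responses in $S$, and put $\mathrm{SS}(S)=\sum_{i\in S}(y_i-\bar y_S)^2$. For unit-variance normal responses with a $\mathrm N(0,\tau^2)$ prior on the cluster mean,

$$\log f(\boldsymbol y_S)=-\frac{|S|}2\log2\pi-\frac{\mathrm{SS}(S)}2-\frac12\log(1+|S|\tau^2)-\frac{|S|\,\bar y_S^2}{2(1+|S|\tau^2)}.$$

Define the *score* of a cluster by

$$\Psi(S)=-\tfrac12\mathrm{SS}(S)-\tfrac12\log|S|-\log\tau+\log h(S).$$

The score of a partition is the sum of the scores of its clusters. Up to an additive constant, it equals $\log p(\boldsymbol\pi\mid\boldsymbol y)$ with error at most

$$n\tau^{-2}\bigl(1+\max_iy_i^2\bigr).\tag{2}$$

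## 3 Mode-Finding Procedure

### 3.1 Class of Models

**Condition 1.** The likelihood has the form $\log f(\boldsymbol y_S)=\sum_{i\in S}\kappa(y_i)+\psi(|S|,s_S)$, where $\psi(m,\cdot)$ is finite and convex on an open interval containing all sums of $m$ responses.

**Condition 2.** The cohesion $h(S)$ depends only on the counts $n_x(S)$.

The convexity in Condition 1 is that of a log-Laplace transform, so it comes with any one-parameter exponential family. The condition holds for the normal-normal, binomial-beta and gamma-gamma models of Dahl (2009). Condition 2 holds for (1), and for $L=1$ it is Dahl's condition on the cohesion.

Sort the items of each profile by response, breaking ties arbitrarily.

**Definition 1 (Aligned Partition).** A partition is aligned if its clusters can be numbered $S_1,\dots,S_q$ so that, within every profile, the items of $S_k$ precede those of $S_{k'}$ whenever $k<k'$.

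### 3.2 Algorithm

**Theorem 1.** Under Conditions 1 and 2, some MAP partition is aligned. If profile $x$ has $n_x$ items, a MAP partition can be found with

$$\prod_x\binom{n_x+2}2-\prod_x(n_x+1)=O(n^{2L})$$

evaluations of $f\cdot h$.

*Proof.* Take a MAP partition, and let $\theta_k$ be a subgradient of $\psi(|S_k|,\cdot)$ at $s_{S_k}$. Number the clusters so that $\theta_1\le\dots\le\theta_q$. Within each profile, reassign the items in sorted order, preserving every $n_x(S_k)$. The cohesions do not change. By the rearrangement inequality, $\sum_k\theta_ks_{S_k}$ does not decrease. By convexity, neither does $\sum_k\psi(|S_k|,s_{S_k})$.

Aligned partitions correspond to increasing paths from $\boldsymbol0$ to $(n_x)_x$ in the grid $\prod_x\{0,\dots,n_x\}$. A step from $\boldsymbol c$ to $\boldsymbol c'\ne\boldsymbol c$ represents the cluster with items $c_x+1,\dots,c'_x$ of each profile $x$. Dynamic programming finds the best path with one evaluation for each possible step. □

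For $L=1$ the count is Dahl's $n(n+1)/2$. With one item per profile it is $3^n-2^n$, as in the subset recursion of Jensen (1969).

### 3.3 Efficiency

The exponent can be nearly halved by building each cluster one profile at a time. Put $D=\sum_{j\ge2}(L_j-1)$. Since $L_j\le L^{1/j}$ and $p\le\log_2L$, we have $D=O(\sqrt L)$.

**Theorem 2.** Assume Condition 1 and the cohesion (1). Suppose that every response is a common unit times an integer of absolute value at most $Y$, where $Y\ge1$. Then a MAP partition can be found with $O(Yn^{L+D+3})$ arithmetic operations and evaluations of $\psi$ and $\log\Gamma$.

*Proof.* Order the profiles by their first covariate. A state records a grid point, the current profile, and the following information about the cluster under construction:

- its size and its sum;
- its $D$ free marginal counts for covariates $2,\dots,p$;
- its count at the current level of covariate 1.

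A transition either takes the next item of the current profile or passes to the next profile. On leaving level $l$ of covariate 1, it collects the term of $\log h$ that involves $n_{1l}$ and resets that count. On leaving the last profile, it requires a nonempty cluster, collects $\psi$ and the rest of $\log h$, and starts a new cluster.

This graph is acyclic and has $O(Yn^{L+D+3})$ states, each with at most two transitions. Its complete paths describe the aligned partitions, so a longest path gives a MAP partition. □

## 4 Lower Bound

### 4.1 Statement

Call two profiles *adjacent* if they differ in exactly one covariate. A *backbone* is a connected set of at least two profiles such that every other profile is adjacent to a member of it. Let $L^*$ be $L$ minus the size of a smallest backbone. Section 5 shows that $L^*=(1-o(1))L$.

A *standard instance* is a data set for the normal-normal model with cohesion (1), in which $\tau=n^3$ and the responses are multiples of $n^{-5}$ in $[0,n]$. To *solve* it is to return a partition whose posterior probability is at least $1-n^{-3}$ times the maximum. This tolerance permits finite-precision arithmetic. With $O(\log n)$ digits, Theorem 2 solves standard instances in time $n^{L+D+9+o(1)}$.

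The exponential time hypothesis (ETH) states that, for some $c_0>0$, 3-SAT on $r$ variables cannot be decided in time $O(2^{c_0r})$. The strong version (SETH) states that, for each $c<1$, there is a $k$ for which $k$-SAT cannot be decided in time $O(2^{cr})$. See Impagliazzo and Paturi (2001).

**Theorem 3.** Fix $\eta_0$, $a$ and a design with $L^*\ge1$. Suppose that standard instances can be solved in time $O(n^e)$, where $e\ge1$. Then, for every $\varepsilon>0$, satisfiability of Boolean formulas with $r$ variables and size $r^{O(1)}$ can be decided in time $O(2^{(1+\varepsilon)er/L^*})$. In particular, $e\ge L^*$ under SETH, and $e\ge c_0L^*$ under ETH.

The formulas need not be in conjunctive normal form. An exponent below $L^*$ would therefore give an exponential improvement on exhaustive search for all polynomial-size formulas.

### 4.2 Difference Systems

The proof passes through an intermediate problem.

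**Definition 2 (Difference System).** A difference system of range $N$ has variables $v$, each with a profile $x_v$ and a list $A_v\subseteq\{0,\dots,N\}$. A solution gives each variable a value $c_v\in A_v$, subject to constraints of the form $c_u-c_v\in B$. In each constraint, $x_u$ and $x_v$ are adjacent, and $B\subseteq\{-N,\dots,N\}$ is a nonempty set whose elements are at least $N/50$ apart.

Each $b\in B$ gives a *test* $(u,v,b)$. The tests are numbered $1,\dots,T$, and every variable occurs in a test. The *lifetime* of a variable is the interval from its first test to its last. Variables with the same profile must have disjoint lifetimes.

**Lemma 1.** From a formula with $r$ variables and size $r^{O(1)}$, one can construct a difference system that is solvable exactly when the formula is satisfiable. It has $N=100\cdot2^{\lceil r/L^*\rceil}$ and $T=r^{O(1)}$, and the construction takes time $Nr^{O(1)}$.

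The proof is in Appendix 7.

### 4.3 The Data Set

Fix $\varepsilon\in(0,1/2)$ and a system from Lemma 1, with $r$ sufficiently large. Constants may depend on the design, $\eta_0$, $a$, $\varepsilon$ and the exponent in the formula size. The notation $\tilde O$ also hides powers of $\log N$, so $T=\tilde O(1)$. Number the profiles $1,\dots,L$ and put

$$m=\lceil N^{1+\varepsilon}\rceil,\quad m_x=m+8xLN,\quad\Delta=\lceil(\log m)^{1/4}\rceil,\quad\omega=\Delta/m,\quad R=\lceil\log m\rceil.$$

Note that $\log\log m=o(\Delta^2)$ and $\Delta^2=o(\log m)$.

**Sites.** Test $t$ receives the integer *sites* $k_t+j$ with $|j|\le R$, where $k_t=(2R+1)t$ is its *center*. A variable occupies the sites of every $t$ in its lifetime. Its offset there is $o_{v,t}=4x_vN$, except that $o_{v,t}=4x_uN+b$ when test $t$ is $(u,v,b)$. Its *target mean* at site $k=k_t+j$ is

$$\mu_{v,k}=\omega\,(mk_t+m_{x_v}j+o_{v,t})=\Delta k+\tilde O(N/m).$$

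Two variables $u,v$ at the same site satisfy

$$|\mu_{u,k}-\mu_{v,k}|\ge3\omega N,\tag{3}$$

unless $k$ is the center of a test on $u$ and $v$. At a center this follows from the offsets. Elsewhere, the terms $m_xj$ differ by at least $8LN$ and the offsets by at most $4LN$.

**Items.** Consider a variable $v$ with profile $x$, and drop the subscript $v$. All its items have profile $x$. At each of its sites it has an *anchor*, which is a set of items with a common response. The first anchor has $m_x$ items and the others have $m_x-N$. Between consecutive sites $k-1$ and $k$ it has a *bridge* of $N$ items, with responses $y_{k,1},\dots,y_{k,N}$. Altogether, $m\le n=\tilde O(m)$.

A *cut* $c_k\in\{0,\dots,N\}$ assigns the first $c_k$ items of bridge $k$ to site $k-1$ and the rest to site $k$. The *cell* at a site consists of its anchor and the bridge items assigned to it. Write $c_v$ for the cut of the first bridge of $v$.

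Let $\tau$ be any number with $n^3\le\tau\le n^{O(1)}$. The next lemma, proved in Appendix 8, shows that these items can store any value in $A_v$ at exactly the same score.

**Lemma 2.** The responses of each variable $v$ can be chosen with the following properties.

(a) The anchor at site $k$ has response $\Delta k+\tilde O(N/m)$. The responses $y_{k,i}=\Delta(k-\frac12)+\tilde O(N/m)$ are strictly increasing in $i$.

(b) For any cuts, the cell at site $k$ has mean in $[\mu_k,\mu_k+2\omega N]$. If $k$ is a center, its mean is
$$\mu_k+\omega c_k+O(\omega|c_k-c_{k+1}|)+O(m^{-10}).$$

(c) There is a number $V_v$ such that the total score of the cells of $v$ is at most
$$V_v-m^{-2}\,\mathbf I\{c_v\notin A_v\}-\frac{\Delta^2}{10m}\sum_k(c_k-c_{k+1})^2,$$
where the sum is over consecutive bridges. Equality holds when all the cuts are equal.

The responses and $V_v$ can be computed to within $m^{-10}$ in time $\tilde O(m)$.

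Use these responses from now on. Appendix 9 shows that only partitions made of cells need to be considered.

**Lemma 3.** Every partition of maximum score is obtained by choosing cuts and then merging some cells that share a site.

### 4.4 Proof of the Lower Bound

Two estimates are needed. Let $\hat p_S(x)=n_x(S)/|S|$, let $q_S$ be the product of the $p$ marginals of $\hat p_S$, and put $K(S)=|S|\,\mathrm{KL}(\hat p_S\|q_S)\ge0$. Each bracket in (1) is an integrated categorical likelihood, so it is at most the maximized likelihood. The product of the brackets is therefore at most

$$\prod_xq_S(x)^{n_x(S)}=e^{-K(S)}\prod_x\hat p_S(x)^{n_x(S)}\le e^{-K(S)}\,\frac{\prod_xn_x(S)!}{|S|!}.$$

Since $\tau\ge\eta_0$, every cluster satisfies

$$\Psi(S)\le-\tfrac12\mathrm{SS}(S)-K(S)+\sum_x\log n_x(S)!\,.\tag{4}$$

A cluster with a single profile satisfies, directly from (1),

$$\Psi(S)=-\tfrac12\mathrm{SS}(S)+\log|S|!+O(\log m).\tag{5}$$

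The *gain* of a merger is the score of the merged cluster $S$ minus the scores of its cells $C$. Cells at one site have distinct profiles, so (4) and (5) give

$$\text{gain}\le O(\log m)-\tfrac12\sum_C|C|(\bar y_C-\bar y_S)^2.\tag{6}$$

Now take two cells of sizes $z,z'$ and means $\bar y,\bar y'$, whose profiles differ only in covariate $j$. The factors $\Gamma(a+z)\Gamma(a+z')$ for that covariate cancel, and the gain is exactly

$$\lambda(z,z')-\frac{zz'}{2(z+z')}(\bar y-\bar y')^2.\tag{7}$$

Here $\lambda(z,z')=\log\tau+\ell(z+z')-\ell(z)-\ell(z')+\text{constant}$, with

$$\ell(z)=\log\frac{\Gamma(z)}{\sqrt z\,\Gamma(L_ja+z)}+\sum_{j'\ne j}\log\frac{\Gamma(a+z)}{\Gamma(L_{j'}a+z)}.$$

We have $\ell(z)=-\zeta\log z+O(1)$ for some $\zeta>0$, and $\ell'(z)=O(1/z)$. For the sizes that cells can have, $\lambda$ is thus at least 1 and its partial derivatives are $O(1/m)$.

For a constraint $\mathcal C$ on $u$ and $v$, put $\lambda_{\mathcal C}=\lambda(m_{x_u},m_{x_v})$. Define

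$$V=\sum_vV_v+\sum_{\mathcal C}\lambda_{\mathcal C}.$$

**Proposition 1.** The maximum score is at least $V-m^{-3}$ if the system is solvable, and at most $V-m^{-2}$ otherwise.

*Proof.* Given a solution, set all cuts of each variable equal to its value. For each constraint, take the test $(u,v,b)$ with $b=c_u-c_v$, and merge the cells of $u$ and $v$ at its center. By Lemma 2(b), their means differ by $O(m^{-10})$. Lemma 2(c) and (7) give a score of at least $V-m^{-3}$.

Now suppose that there is no solution, and take a partition of maximum score. It has the form in Lemma 3. Every merger has nonnegative gain, since it could otherwise be undone. Let $W$ be the sum of $(c_k-c_{k+1})^2$ over consecutive bridges of all variables.

The gains total $\tilde O(1)$ by (6). The partition with zero cuts and no mergers has score at least $\sum_vV_v-1$. Lemma 2(c) therefore gives $W=\tilde O(m)$, and so every cut of a variable $v$ equals $c_v+\tilde O(\sqrt m)$.

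By (6), the means of merged cells differ by $\tilde O(m^{-1/2})=o(\omega N)$. By (3) and Lemma 2(b), a merger can occur only at the center of a test $(u,v,b)$, and only between the cells of $u$ and $v$. Lemma 2(b) also gives
$$|c_u-c_v-b|=\tilde O(\sqrt m)=o(N).$$
The elements of $B$ are $N/50$ apart, so each constraint contributes at most one merger.

*Case 1.* Suppose that $W\ge1$. A cell at a center has size $m_x-c_k+c_{k+1}$. Since cuts are integers, (7) bounds the total gain by $\sum_{\mathcal C}\lambda_{\mathcal C}+O(W/m)$. As $\Delta\to\infty$, the score is at most
$$V-\frac{\Delta^2W}{10m}+O\!\left(\frac Wm\right)\le V-\frac1m.$$

*Case 2.* Suppose that $W=0$. No constraint gains more than $\lambda_{\mathcal C}$, and the values $c_v$ violate a list or a constraint. A violated list costs $m^{-2}$. A violated constraint with no merger forgoes $\lambda_{\mathcal C}\ge1$. A violated constraint with a merger joins cells whose means differ by at least $\omega/2$, which costs at least $m\omega^2/16\ge m^{-2}$ in (7). □

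*Proof of Theorem 3.* Take $\tau=n^3$ and round the responses to multiples of $n^{-5}$. They are positive and of size $\tilde O(1)$, so this is a standard instance. Rounding changes every score by $\tilde O(n^{-4})$, and the error (2) is $\tilde O(n^{-5})$.

The assumed algorithm thus returns a partition whose score is within $O(m^{-3})$ of the maximum in Proposition 1. Comparing that score with $V-m^{-2}/2$ decides satisfiability. The construction and comparison take time $\tilde O(m)$, so the total time is $\tilde O(N^{(1+\varepsilon)e})$. Since $N=O(2^{r/L^*})$ and $\varepsilon$ is arbitrary, the theorem follows. □

An exponent linear in $L$ is still needed for very crude approximations.

**Corollary 1.** Assume SETH and fix $\delta\in(0,1)$. Consider the model of Theorem 3 with $\tau=n^3$ and responses in $[0,n^2]$ having $O(\log n)$ digits. Suppose that an algorithm runs in time $O(n^e)$, where $e\ge1$, and always attains at least $\exp(-n^{1-\delta})$ times the maximum posterior probability. Then $e\ge\delta L^*/5$.

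*Proof.* Let the rounded data set above have $n_0$ items. Take $M=\lceil n_0^{4/\delta}\rceil$ copies, put $n=Mn_0$ and $\tau=n^3$, and translate the copies by $0,n,\dots,(M-1)n$.

A cluster that meets two copies has $\mathrm{SS}\ge n^2/8$. By (4), a partition containing it scores less than the partition into singletons. The maximum score is therefore $M$ times that of one copy.

The two cases of Proposition 1 are now at least $M/(2m^2)\ge n_0n^{1-\delta}/2$ apart, and the error (2) is $O(1/n)$. The algorithm distinguishes them in time $O(n_0^{5e/\delta})$. As before, SETH gives $5e/\delta\ge L^*$. □

## 5 Specific Designs

With one covariate, any two profiles form a backbone, so $L^*=L-2$.

In general, each profile is adjacent to $d=\sum_j(L_j-1)\ge\log_2L$ others. A graph with $L$ vertices and minimum degree $d>1$ has a dominating set of size at most $L(1+\log(d+1))/(d+1)$ (Alon and Spencer 2008, Theorem 1.2.2). In a connected graph, a disconnected dominating set has two components that can be joined by adding at most two vertices. Repeating this gives a backbone at most three times as large as the original set. Hence

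$$L^*\ge L\left(1-3\,\frac{1+\log(d+1)}{d+1}\right).$$

Together with $D=O(\sqrt L)$, this gives the following.

**Corollary 2.** Under SETH, the infimum of the exponents with which standard instances can be solved is $(1+o(1))L$ as $L\to\infty$, uniformly over designs.

Table 1 gives three examples. The last uses the six covariates of Dahl's labor force study, where the 96 profiles of any one age form a backbone. Its entries are worst-case exponents for normal responses under that design, and do not describe his particular data set.

**Table 1:** Exponent of $n$ for standard instances.

| Design | Lower bound (SETH) | Upper bound |
|---|---|---|
| One covariate, $L\ge3$ levels | $L-2$ | $L+9$ |
| $p$ binary covariates | $2^p(1-O(p^{-1}\log p))$ | $2^p+p+8$ |
| Levels $(45,4,3,2,2,2)$ | 4224 | 4337 |

## 6 Conclusion

Exact modal clustering remains polynomial for any fixed set of categorical covariates. Under SETH, however, the exponent is governed by the number of profiles, even though the cohesion uses only marginal counts. A general method can do little better than keep one position per profile.

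Two limitations remain. The lower bound is proved only for normal responses with a prior variance that grows with $n$. Also, for responses of unlimited precision, the bounds here leave the exponent between $(1-o(1))L$ and $2L$.

## 7 Appendix: Formulas as Difference Systems

*Proof of Lemma 1.* By Spira (1971) and Barrington (1989), the formula can be converted in polynomial time into an equivalent branching program of width five and length $r^{O(1)}$. Such a program has a state in $\{0,\dots,4\}$, initially 0. Each instruction updates the state as a function of the old state and one input bit, and the final state determines acceptance.

Fix a smallest backbone. Put $w=\lceil r/L^*\rceil$ and $P=2^w$, so that $N=100P$. Divide the input bits into $L^*$ blocks of at most $w$ bits. Store each block in a variable with list $\{0,\dots,P-1\}$, on its own profile outside the backbone. Discard blocks that are never read.

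The remaining variables form a sequence, viewed as the successive values of a *token*. Consecutive ones have adjacent profiles in the backbone. A *step with set $B$* appends a variable and requires the new value minus the old to lie in $B$. All token lists are contained in the set of numbers

$$z=z_1+2Pz_2+20Pz_3,\qquad0\le z_1<P,\quad0\le z_2,z_3\le4.$$

Suppose that two such numbers differ by $d_1+2Pd_2+20Pd_3$, with $|d_1|<P$ and $|d_2|\le4$. Reduction modulo $2P$, and then modulo $20P$, shows that their digits differ by exactly $d_1,d_2,d_3$.

The token starts at 0, and $z_2$ holds the state of the program. An instruction that reads the block at profile $x$ is simulated as follows.

1. For $j=0,\dots,w-1$, take a step with set $\{0,\,20P+2^j,\,40P-2^j\}$ and then one with set $\{0,-20P,-40P\}$. These steps cannot change $z_2$. Starting from $z_3=0$, they can give $z_1$ any value, one bit at a time.
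2. Take steps with set $\{0\}$ until the token's profile is adjacent to $x$. Require the token minus the stored variable to lie in $\{0,2P,\dots,88P\}$. This holds exactly when $z_1$ equals the stored block.
3. Take a step with set $\{20Pi:|i|\le4\}$. Its list requires $z_3$ to be the state that the instruction produces from $z_2$ and $z_1$.
4. Take a step with set $\{2Pi:|i|\le4\}$, whose list requires $z_2=z_3$.
5. Take a step with set $\{20Pi:|i|\le4\}$, whose list requires $z_3=0$.

The last list also requires $z_2$ to be accepting. The digit $z_2$ changes only in stage 4, where it must take the correct next state. Thus values of the stored variables extend to a solution exactly when the program accepts them.

Every set used lies in $[-N,N]$ and has spacing at least $2P=N/50$. Number the tests in order of creation. Two token variables then have overlapping lifetimes only if they are consecutive, in which case their profiles differ. There are $O(w+L)$ tests per instruction, and each list can be written in time $Nr^{O(1)}$. □

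## 8 Appendix: Placing the Responses

*Proof of Lemma 2.* Fix a variable with profile $x$. Its bridge responses will be chosen in the box $|y_{k,i}-\Delta(k-\frac12)|\le1$. The anchor responses are then defined so that each cell has its target mean when all cuts are zero. This gives the claim about anchors in (a).

**Cell scores.** With left cut $c$ and right cut $c'$, cell $k$ has size $m_x-c+c'$ and sum

$$m_x\mu_k-\sum_{i\le c}y_{k,i}+\sum_{i\le c'}y_{k+1,i}.\tag{8}$$

For the two end cells, the missing cut is replaced by zero, whatever argument is written. Extend (8) to real cuts by linear interpolation. Each $\mu_k-y_{k,i}$ and each $y_{k+1,i}-\mu_k$ equals $\Delta/2+O(1)$. The cell mean therefore lies in $[\mu_k,\mu_k+2\omega N]$, which is the first claim in (b).

A single-profile cluster of size $z$ and sum $s$ has score $\Phi(z,s)-\frac12\sum y_i^2$, where $\Phi(z,s)=s^2/(2z)+G(z)$. By (1), $G'(z)=\log z+O(1/z)$ and $G''(z)=O(1/z)$. The total of the terms $\frac12y_i^2$ does not depend on the cuts. Write $\Phi_k(c,c')$ for the value of $\Phi$ at cell $k$.

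Let $\partial_y$ denote differentiation in the direction $(1,y)$, which corresponds to adding an item with response $y$. With $\theta=s/z$,

$$\partial_y\Phi=\frac{y^2}2-\frac{(y-\theta)^2}2+G'(z),\qquad\partial_y\partial_{y'}\Phi=\frac{(y-\theta)(y'-\theta)}z+G''(z).\tag{9}$$

Increasing $c$ removes an item near $\theta-\Delta/2$, and increasing $c'$ adds one near $\theta+\Delta/2$. Except at the end cells, every unit mixed difference of $\Phi_k$ is therefore $(1+o(1))\Delta^2/(4m)$, which is at least $\gamma=\Delta^2/(5m)$.

Define the averaged increments

$$\alpha_k(i)=\tfrac12\sum_{j=i-1}^i[\Phi_k(i,j)-\Phi_k(i-1,j)],\qquad\beta_k(i)=\tfrac12\sum_{j=i-1}^i[\Phi_k(j,i)-\Phi_k(j,i-1)].$$

Their sum is $\Phi_k(i,i)-\Phi_k(i-1,i-1)$. Hence

$$\Phi_k(c,c')=\Phi_k(0,0)+\sum_{i\le c}\alpha_k(i)+\sum_{i\le c'}\beta_k(i)-E_k(c,c'),\tag{10}$$

where $E_k(c,c)=0$, and $E_k$ vanishes identically at the end cells. At the other cells, for $i>c$,
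$$\beta_k(i)-[\Phi_k(c,i)-\Phi_k(c,i-1)]\ge\gamma\,(i-c-\tfrac12).$$
Summing gives $E_k(c,c')\ge\gamma(c-c')^2/2$ for $c'>c$. The case $c>c'$ is symmetric.

**Balance equations.** Put $F_{k,i}=\beta_{k-1}(i)+\alpha_k(i)$. For the first bridge, let
$$g_{k,i}=m^{-2}\bigl(\mathbf I\{i-1\notin A_v\}-\mathbf I\{i\notin A_v\}\bigr),$$
and let $g_{k,i}=0$ for the other bridges. If

$$F_{k,i}=g_{k,i}\quad\text{for all }k,i,\tag{11}$$

then summing (10) over the cells gives (c).

To solve (11), consider the map $\mathcal T(\boldsymbol y)=\boldsymbol y+\Delta^{-1}(F(\boldsymbol y)-g)$ on the box. At $y=y_{k,i}$, the quantity $F_{k,i}$ is an average of $\partial_y\Phi$ for cell $k-1$ minus such an average for cell $k$. By (9),
$$F_{k,i}=-\Delta\bigl(y_{k,i}-\Delta(k-\tfrac12)\bigr)+\tilde O(N/m).$$
Thus $\mathcal T$ maps the box to within $\tilde O(N/m)$ of its midpoint.

The derivative of $\Phi$ in $s$ is the cell mean. By (8), the derivative of $F_{k,i}$ in $y_{k,i}$ is therefore $-\Delta+\tilde O(N/m)$. The only other coordinates that enter $F_{k,i}$ belong to bridges $k-1$, $k$ and $k+1$. Their derivatives are made up of differences between the means of a cell with and without one item, so each is $O(\Delta/m)$.

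It follows that $\mathcal T$ is a contraction in the maximum norm, with constant $\rho=\tilde O(N/m)$. Take the responses to be its fixed point, which solves (11). Iteration with prefix sums and $O(\log m)$ digits gives the stated running time.

**Order.** Hold the cell states fixed in the averages above, and let $y$ vary. This defines an affine function $\Lambda_{k,i}(y)$ with slope $-\Delta+o(1)$ and $\Lambda_{k,i}(y_{k,i})=F_{k,i}$.

Passing from $i$ to $i+1$ raises each actual cut in these averages by one. Let $y$ be within 1 of $\Delta(k-\frac12)$. By (9), raising either cut of cell $k-1$ increases its $\partial_y\Phi$ by at least $\gamma$. Raising either cut of cell $k$ decreases its $\partial_y\Phi$ by at least $\gamma$. Therefore
$$\Lambda_{k,i+1}(y_{k,i})\ge g_{k,i}+2\gamma>g_{k,i+1}=\Lambda_{k,i+1}(y_{k,i+1}).$$
The slope is negative, so $y_{k,i}<y_{k,i+1}$. This completes (a).

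**Centers.** Fix a center $k_t$ and put $\Delta_x=\omega m_x$. Consider the array
$$y^*_{k,i}=\mu_{k_t}+\Delta_x(k-k_t-\tfrac12)+\omega(i-\tfrac12),$$
which lies in the box. Let $k_t-R+2\le k\le k_t+R-1$. Under $\boldsymbol y^*$, cells $k-1$ and $k$ with the same cuts have the same size, and their means differ by $\Delta_x$. The identity
$$\Phi(z,s+z\Delta_x)=\Phi(z,s)+\Delta_xs+z\Delta_x^2/2$$
then gives $\beta_k(i)=\beta_{k-1}(i)+\Delta_xy^*_{k,i}+\Delta_x^2/2$.

With cuts $(i,i)$, cell $k$ has size $m_x$ and mean $\mu_k+\omega i$. Consequently
$$\alpha_k(i)+\beta_k(i)=\Delta_x\bigl(\mu_k+\omega(i-\tfrac12)\bigr)=\Delta_xy^*_{k,i}+\Delta_x^2/2.$$
Subtraction gives $F_{k,i}(\boldsymbol y^*)=0=g_{k,i}$ for these $k$.

Put $e_k=\max_i|y_{k,i}-y^*_{k,i}|\le2$. The derivative bounds for $\mathcal T$ now give $e_k\le\rho\max(e_{k-1},e_k,e_{k+1})$ for these $k$. Iterating inward, both $e_{k_t}$ and $e_{k_t+1}$ are at most $2\rho^{R-1}\le m^{-10}$.

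With cuts $(c,c)$, the center cell thus has mean $\mu_{k_t}+\omega c+O(m^{-10})$. Each unit change in its right cut moves the mean by $O(\omega)$. This completes (b). □

## 9 Appendix: The Best Partition Consists of Cells

*Proof of Lemma 3.* Take a partition of maximum score. For an anchor $A$ with profile $x$, write $m_A=m_x$. By (5) and Lemma 2(a), the partition with zero cuts and no mergers has score at least

$$\sum_A\log m_A!-\tilde O(N).\tag{12}$$

**Anchors are nearly intact.** Assign each cluster to an integer $k$ for which $\Delta k$ is nearest to its mean. An anchor item is *at home* if its cluster is assigned to its own site. Let $Z$ be the number of anchor items that are not at home. Each contributes at least $\Delta^2/5$ to $\sum_S\mathrm{SS}(S)$.

Let anchor $A$ have $H_A$ items at home. The clusters divide these into pieces. Let $U_A$ be the number of them outside a largest piece. The product of the factorials of the piece sizes is at most $2^{-U_A}H_A!$. This follows by starting from the largest piece and using $\binom{u+u'}{u'}\ge2^{u'}$ for $u\ge u'$. Also $H_A!\le m_A!\,(e/m)^{m_A-H_A}$, and $\sum_A(m_A-H_A)\ge Z$.

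Items at home that share a cluster and a profile belong to the same anchor. There are $Z+\tilde O(N)$ other items, counting bridges, and each multiplies a factorial $n_x(S)!$ by at most $n$. Hence

$$\sum_{S,x}\log n_x(S)!\le\sum_A\log m_A!-\log2\sum_AU_A+Z\log\frac{en}m+\tilde O(N).$$

Here $\log(en/m)=O(\log\log m)=o(\Delta^2)$, so the term in $Z$ is at most $\frac14\sum_S\mathrm{SS}(S)$. Comparing (4) with (12) now shows that

$$\sum_S\mathrm{SS}(S),\qquad\sum_SK(S),\qquad Z,\qquad\sum_AU_A$$

are all $\tilde O(N)$.

Each anchor therefore has all but $\tilde O(N)$ of its items in one cluster, which is said to *own* it. The owner of an anchor at site $k$ has mean $\Delta k+o(1)$, so a cluster owns anchors at no more than one site. Moreover, $n_x(S)=m+\tilde O(N)$ if $S$ owns an anchor of profile $x$, and $n_x(S)=\tilde O(N)$ otherwise.

**Single items.** Remove an item $i$ of profile $x$. By maximality, putting it back where it was increases the score at least as much as putting it anywhere else. Placing it alone adds $\log(\eta_0/(L\tau))\le0$. For a cluster $S$ with $S'=S\setminus\{i\}$ nonempty, placing it in $S'$ adds

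$$\log\frac{h(S'\cup\{i\})}{h(S')}-\frac{|S'|}{2(|S'|+1)}(y_i-\bar y_{S'})^2-\frac12\log\left(1+\frac1{|S'|}\right).\tag{13}$$

By (1), the ratio of cohesions is $|S|q_S(x)+O(1)$. By Pinsker's inequality and $K(S)=\tilde O(N)$, this equals $n_x(S)+\tilde O(\sqrt{mN})$.

If $S$ owns an anchor of profile $x$ at site $k$, then (13) is
$$\log m-(\tfrac12+o(1))\,(y_i-\Delta k+o(1))^2+o(1).$$
Otherwise it is at most $(1-c)\log m$ for a constant $c>0$.

An anchor of profile $x$ lies within $\Delta/2+o(1)$ of $y_i$, and $\Delta^2=o(\log m)$. The cluster of item $i$ must therefore own an anchor of profile $x$. Since $\Delta\to\infty$, this is its own anchor if $i$ is an anchor item. If $i$ is a bridge item, it is one of the two anchors next to its bridge.

**Cuts.** Suppose that a larger response of bridge $k$ lies in the cluster $S$ at site $k-1$, while a smaller one lies in the cluster $S''$ at site $k$. Let $d>0$ be their difference. Exchanging them preserves sizes and cohesions. By convexity of $s\mapsto s^2$, it raises the score by at least $d(\bar y_{S''}-\bar y_S)>0$, which is impossible.

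Every bridge is thus divided by a cut, and every cluster is a union of cells at one site. □
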